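# Leave-One-Out Prediction for VC Classes with Optimal Doubly-Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In leave-one-out prediction each of $n$ labels is predicted from all the others. If the labels come from a binary class of VC dimension $d$, the one-inclusion graph algorithm has total loss at most $d$. For arbitrary labels and the squared loss, the best known bounds on the regret are $O(d\log(n/d))$ and $O(d+\sqrt{dL^*})$, where $L^*$ is the loss of the best function in the class. The known lower bound is $\Omega(d)$. We close this gap. We give a predictor with regret $O(d+d\log\log(e+L^*/d))$, for every $n$ and without knowledge of $L^*$, and we prove a matching lower bound. We then turn to i.i.d. samples and improve the expected excess squared risk of VC classes from $(d/n)\log(n/d)$ to $(d/n)\log\log(n/d)$. This rate is optimal once $d$ is at least of order $\log\log\log(n/d)$, and the rate $d/n$ is unattainable even for $d=1$.

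## 1. Introduction

We study probability forecasts for binary labels, scored by the squared (Brier) loss and compared with the best classifier in a class of VC dimension $d$. Nothing is assumed about the labels. Our main model is leave-one-out prediction, also called agnostic transductive learning [7, 19]. Bounds in this model hold for every individual sample, and they imply bounds for i.i.d. data and for data arriving in random order.

When some classifier is consistent with the labels, Haussler, Littlestone and Warmuth [12] showed that a total loss of $d$ is achievable. For arbitrary labels, exponential weights has regret $O(d\log(n/d))$. The logarithm is necessary for some two-valued classes whose values lie inside the label range, such as $1/4$ and $3/4$, by the usual Fano argument for sparse vectors. That argument fails for the values $0$ and $1$, since a forecaster who detects noise can beat every classifier. Extensions of the one-inclusion graph remove the logarithm, but their regret grows with the loss $L^*$ of the best classifier, either linearly [17] or as $\sqrt{dL^*}$ [18]. To our knowledge it has remained open whether regret $O(d)$ is possible, and if not, what the right order is.

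We show that the right order is $d\log\log(L^*/d)$, or $d$ when $L^*=O(d)$. Our algorithm sweeps over the points and defers those on which its experts disagree noticeably. On the other points it rewards an expert for a surprising label by a very large factor, and it pays for this with a small bet on the surprise. One sweep costs $O(d)$ and shrinks the set of remaining points by a fixed power. The lower bound uses a tree whose width is squared at every level, so that each level contributes a constant to the regret.

We also show that the double logarithm occurs with i.i.d. samples. Our lower bound on the excess risk there has order $(d/n)(\log\log(n/d))^{d/(d+1)}$. It matches the upper bound unless $d$ is below the order of $\log\log\log(n/d)$.

## 2. Problem Setting

A class restricted to $n$ instances is a nonempty set $F\subseteq\{0,1\}^n$ of VC dimension at most $d$, where $d\ge1$. We identify binary vectors with subsets of $[n]$. For labels $y\in\{0,1\}^n$ we write $Y=\{i:y_i=1\}$ and
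$$L_A(p)=\sum_{i\in A}(p_i-y_i)^2,\qquad L(p)=L_{[n]}(p),\qquad L^*=\min_{f\in F}L(f).$$
A *leave-one-out rule* is a map $y\mapsto\hat y\in[0,1]^n$ in which $\hat y_i$ does not depend on $y_i$. The rule may depend on $F$. Its regret is $L(\hat y)-L^*$.

For $u\ge0$ define
$$b(u)=d\bigl(1+\ln(1+u/d)\bigr),\qquad \lambda(u)=1+\ln\bigl(1+\ln(1+u/d)\bigr).$$
The function $\lambda$ is increasing and concave, and $\lambda(0)=1$. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

We use four standard facts.

*Sauer's lemma* [21]. The class has at most $e^{b(m)}$ traces on any $m$ points.

*Exponential weights* [6, Section 3.3]. Suppose that labels are revealed one at a time, and that finitely many experts give forecasts in $[0,1]$. For any prior on the experts, exponential weights with learning rate $1/2$ has squared loss at most that of each expert plus $2\ln(1/\text{its prior weight})$. This holds on every sequence, so the order and the forecasts may depend on past labels.

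*Recentering.* For a binary vector $g$, replacing each vector $p$ by $(|p_i-g_i|)_i$ preserves all losses and the VC dimension, and maps $g$ to the empty set.

*Holding out.* Suppose that a random seed, independent of the labels, determines a set $A$ with $\Pr(i\in A)=\alpha$ for every $i$. Suppose that for each seed we have forecasts $(p_i)_{i\in A}$, where $p_i$ does not depend on $y_i$. Then $\hat y_i=\mathbb E[p_i\mid i\in A]$ is a leave-one-out rule. By Jensen's inequality, every $f$ that does not depend on the seed satisfies
$$L(\hat y)-L(f)\le\alpha^{-1}\,\mathbb E\bigl[L_A(p)-L_A(f)\bigr].\tag{1}$$

We call a procedure *self-directed* [10] if it chooses the order of the points adaptively and reads each label only after forecasting it. No forecast of such a procedure depends on its own label.

## 3. A Weighted Algorithm with Deferral

The basic step of our algorithm appears in Figure 1. It splits a set $A$ into a set $P$ of predicted points and a set $R$ of deferred points. It never reads the label of a deferred point.

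> **Figure 1: Sweep.**
>
> **Parameters:** a set $A$, a family $\mathcal E$ of subsets of $A$ with $\emptyset\in\mathcal E$, and a number $K\ge8$.
>
> **Initialize:** give each expert $h\in\mathcal E$ weight $1$.
>
> **For** each $i\in A$, in increasing order, let $v_i$ be the fraction of the total weight held by experts that contain $i$.
> - If $v_i>K^{-4}$, put $i$ in $R$. Multiply the weights of those experts by $1-1/K$.
> - Otherwise put $i$ in $P$, forecast $p_i=Kv_i$, and read $y_i$. Multiply the weights of those experts by $1-1/K+Ky_i$.

The next lemma charges an expert for the ones that it misses, and only lightly for its size. The usual logarithm of the number of experts is divided by $\ln K$.

**Lemma 1.** *Let $B\ge\ln|\mathcal E|$ and $G=\sum_{i\in P}p_iy_i$. Then $|R|\le K^5(B+G)$, and every $h\in\mathcal E$ satisfies*
$$L_P(p)\le|(Y\cap P)\setminus h|+\frac{2B}{\ln K}+\frac{|h|}{K}-G.\tag{2}$$

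**Proof.** The total weight is multiplied by $1-v_i/K$ at a deferred point, and by $1-v_i/K+p_iy_i$ at a predicted point. Its final value $W$ therefore satisfies
$$\ln W\le B+G-\frac1K\sum_{i\in A}v_i.$$
The empty expert keeps weight $1$, so $\sum_iv_i\le K(B+G)$. Each deferred point has $v_i>K^{-4}$, which gives the bound on $|R|$. Each predicted point has $p_i^2\le K^{-2}v_i$, so
$$\sum_{i\in P}p_i^2\le\frac{B+G}{K}\le\frac{B+G}{\ln K}.$$
Let $a=|h\cap Y\cap P|$. The final weight of $h$ is at least $K^a(1-1/K)^{|h|}$ and at most $W$. Since $\ln(1-1/K)\ge-2/K$,
$$a\ln K\le B+G+2|h|/K.$$
Substitute the last two displays in the identity
$$L_P(p)=|(Y\cap P)\setminus h|+a-2G+\sum_{i\in P}p_i^2.$$
As $\ln K\ge2$, this gives (2). ∎

### 3.1 Iterated form

By Lemma 1, a sweep can defer many points only if $G$ is large, and then the term $-G$ pays for those points. Repeated sweeps therefore handle any class of small sets.

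**Lemma 2.** *Let $H$ be a family of subsets of an $m$-point set, with VC dimension at most $d$ and $\emptyset\in H$. Assume that all its members have size at most $D$, where $D\ge8d$. There is a self-directed procedure whose regret against every $h\in H$ is at most*
$$152\,d\lambda(m)+2d+16\,d\ln(D/d).$$

**Proof.** Start with all points in the active set $A$, and repeat the following steps.

1. Set $K=(1+|A|/d)^{1/8}$ and $B=b(|A|)=d(1+8\ln K)$.
2. If $K<D/d$, forecast all of $A$ by exponential weights over the traces of $H$, and stop.
3. Otherwise run Sweep on $A$, with the traces of $H$ as experts.
4. If $G>2B$, forecast all of $R$ by exponential weights over the traces of $H$, and stop. Otherwise replace $A$ by $R$.

Whenever a sweep is run we have $K\ge D/d\ge8$, and so $B\le9d\ln K$. Also $|(Y\cap P)\setminus h|\le L_P(h)$. By (2), the sweep contributes at most $19d-G$ to the regret.

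Stopping in step 4 adds at most $2B$, which the term $-G$ cancels. Stopping in step 2 adds at most $2B\le2d+16d\ln(D/d)$.

If the procedure continues after step 4, then
$$1+|R|/d\le1+27K^5\ln K\le K^7,$$
because $K\ge8$. Thus $\ln(1+|A|/d)$ is multiplied by at most $7/8$ between consecutive sweeps. It exceeds $1$ whenever a sweep is run. Since $1/\ln(8/7)<8$, there are at most $8\lambda(m)$ sweeps. ∎

## 4. Analysis

The upper bound is proved in two steps. Theorem 3 removes the restriction to small sets and gives a bound in terms of $n$. Theorem 4 replaces $n$ by $L^*$. Theorem 7 then shows that both bounds are optimal.

**Theorem 3.** *Every class $F\subseteq\{0,1\}^n$ of VC dimension at most $d$ has a leave-one-out rule with regret at most $Cd\lambda(n)$ on all label vectors.*

The proof centers the class at an empirical risk minimizer. If the best function is close to this center, Lemma 2 applies. If it is far, the midpoint of the two is much better than either. This use of midpoints follows Audibert [3] and Bousquet and Zhivotovskiy [4].

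**Proof.** The case $n\le1$ is trivial. Let $m=\lfloor n/2\rfloor$, $b=b(n)$ and $D=80b$. Draw disjoint sets $S$ and $A$ of size $m$ uniformly at random. Let $g$ minimize $L_S$ over $F$, with ties broken by a fixed order.

Recenter at $g$ and apply Lemma 2 on $A$ to the traces that differ from $g$ in at most $D$ points. Call the resulting forecaster the local expert. Since $\ln(D/d)=\ln80+\lambda(n)-1$, its regret against those traces is at most $225\,d\lambda(n)$.

Process $A$ in the order chosen by the local expert. Obtain forecasts $p_i$ by exponential weights, with prior weight $1/2$ on the local expert and $1/(2|F|)$ on each midpoint $(g+h)/2$, $h\in F$.

Fix $f\in F$ with $L(f)=L^*$. For $h\in F$ let $u_i(h)=(h_i-y_i)^2-(f_i-y_i)^2$. Then $|u_i(h)|$ is the indicator of $h_i\ne f_i$. Define
$$Z=\max_{h\in F}\Bigl[\sum_{i\in A}u_i(h)-\sum_{i\in S}u_i(h)-\frac14\sum_{i\in A}|u_i(h)|\Bigr].$$

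We first bound $Z$. Generate $(S,A)$ by drawing $m$ disjoint pairs, and then tossing a fair coin for each pair to decide which member goes to $A$. Fix the pairs and $h$. A pair with $u_i=u_j=0$ contributes zero to the bracket. Any other pair contributes a variable $X$ whose mean is at most $-1/8$ and whose two values differ by at most $4$. Hoeffding's lemma gives
$$\mathbb E e^{X/16}\le\exp\Bigl(-\frac1{128}+\frac{4^2}{8\cdot16^2}\Bigr)=1.$$
The coins are independent, so $\mathbb Ee^{Z/16}\le|F|\le e^b$. Integrating the resulting tail bound gives
$$\mathbb E(Z-16b)_+\le16.\tag{3}$$

Let $\Delta$ be the number of points of $A$ on which $f$ and $g$ differ. If $\Delta\le D$, comparison with the local expert gives
$$L_A(p)-L_A(f)\le2\ln2+225\,d\lambda(n).$$

Suppose that $\Delta>D$. Since $L_S(g)\le L_S(f)$, we have $L_A(g)-L_A(f)\le Z+\Delta/4$. Therefore
$$L_A\Bigl(\frac{f+g}2\Bigr)-L_A(f)=\frac{L_A(g)-L_A(f)}2-\frac\Delta4\le\frac Z2-\frac\Delta8\le\frac Z2-10b.$$
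Comparison with this midpoint gives $L_A(p)-L_A(f)\le2\ln2+(Z-16b)/2$.

The two cases and (3) yield $\mathbb E[L_A(p)-L_A(f)]\le235\,d\lambda(n)$. We conclude by (1) with $\alpha=m/n\ge1/3$. ∎

We now state our main upper bound, which does not involve $n$.

**Theorem 4.** *Every class $F\subseteq\{0,1\}^n$ of VC dimension at most $d$ has a leave-one-out rule such that, on all label vectors,*
$$L(\hat y)\le L^*+Cd\,\lambda(L^*).$$

The proof uses two lemmas. A *random half* of a finite set is a subset that contains each point independently with probability $1/2$. The first lemma is a finite-population form of the argument behind the majority-of-three learner of Aden-Ali et al. [1].

**Lemma 5.** *Let $\mathcal W$ be a family of subsets of a finite set, with VC dimension at most $d$, and let $\ell\ge0$ be an integer. Let $U$ be a random half, and suppose that $W(U)\in\mathcal W$ always satisfies $|W(U)\cap U|\le\ell$. Then*
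$$\sum_i\Pr\bigl(i\in W(U)\bigr)^2\le C(d+\ell).$$

Its proof is in Appendix A. The second lemma uses a single sweep to reduce the number of points to a polynomial in the number of ones.

**Lemma 6.** *If $F$ has VC dimension at most $d$ and $\emptyset\in F$, then it has a leave-one-out rule with regret at most $Cd\lambda(|Y|)$ on all label vectors.*

**Proof.** If a set $T$ is contained in some member of $F$, let $\phi(T)$ be a smallest such member, with ties broken by a fixed order.

Draw independent random halves $U_1,U_2$ and read their labels. Put $A=[n]\setminus(U_1\cup U_2)$ and $\omega=|Y\cap(U_1\cup U_2)|$. Take as experts the restrictions to $A$ of the sets
$$\phi(h\cap Y\cap U_1)\cup\phi(h\cap Y\cap U_2),\qquad h\in F.$$
They can be computed from the labels already read, and they include $\emptyset$. Each is determined by a trace of $F$ on $\omega$ points, so there are at most $e^{b(\omega)}$ of them.

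Run Sweep on $A$ with $K=8(1+\omega/d)$. In Lemma 1 we may take $B=d\ln K\ge b(\omega)$. On the deferred set $R$, apply the rule of Theorem 3 for the restriction of $F$ to $R$. The sweep reads no label in $R$, so no forecast depends on its own label.

Fix $f\in F$ with $L(f)=L^*$, and let $T=f\cap Y$. Since $L(f)\le L(\emptyset)=|Y|$, we have $|f|\le2|Y|$. The set $h_f=\phi(T\cap U_1)\cup\phi(T\cap U_2)$ thus has size at most $4|Y|$. Applying (2) to its restriction gives
$$L_P(p)\le L_P(f)+|T\setminus h_f|+2d+\frac{d|Y|}{2(1+\omega)}.\tag{4}$$

Apply Lemma 5 to the family $\{T\setminus h:h\in F\}$, with $W(U)=T\setminus\phi(T\cap U)$ and $\ell=0$. By the independence of $U_1$ and $U_2$, it gives $\mathbb E|T\setminus h_f|\le Cd$. The variable $\omega$ is binomial with parameters $|Y|$ and $3/4$, so $\mathbb E[1/(1+\omega)]\le4/(3(|Y|+1))$. Hence the last three terms of (4) have expectation at most $Cd$.

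It remains to treat $R$. Let $\bar K=8(1+|Y|/d)\ge K$. Since $G\le|Y|$, Lemma 1 gives
$$1+|R|/d\le1+\bar K^5(\ln\bar K+|Y|/d)\le\bar K^6.$$
Therefore $\lambda(|R|)\le4\lambda(|Y|)$, and Theorem 3 bounds the regret on $R$ by $Cd\lambda(|Y|)$. We add the two parts and apply (1) with $\alpha=1/4$. ∎

**Proof of Theorem 4.** Draw three independent random halves. On each choose an empirical risk minimizer from $F$, with ties broken by a fixed order. Let $g$ be the coordinatewise majority of the three minimizers.

The error sets of the members of $F$ form a family of VC dimension at most $d$. Each minimizer makes at most $L^*$ errors on its own half. The majority errs only where two of the minimizers err, so Lemma 5 gives
$$\mathbb EL(g)\le C(d+L^*).$$

Let $A$ be the set of points that lie in none of the three halves. Recenter $F\cup\{g\}$ at $g$ and restrict it to $A$. This class contains $\emptyset$ and has VC dimension at most $d+1$. The recentered labels have at most $L(g)$ ones.

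Replacing $d$ by $d+1$ multiplies $d\lambda(u)$ by at most $2$. Lemma 6 therefore gives forecasts on $A$ with regret at most $Cd\lambda(L(g))$. By concavity, the expectation of this bound is at most
$$Cd\,\lambda\bigl(C(d+L^*)\bigr)\le C'd\,\lambda(L^*).$$
We conclude by (1) with $\alpha=1/8$. ∎

The next theorem shows that the double logarithm is necessary.

**Theorem 7.** *For all $n\ge d\ge1$ and $0\le\ell\le n$ there is a class $F\subseteq\{0,1\}^n$ of VC dimension at most $d$ with the following property. Every leave-one-out rule has regret at least $c\,d\lambda(\ell)$ on some label vector with $L^*\le\ell$.*

**Proof.** In both constructions below, unused coordinates have label $0$, and all functions vanish on them.

If $\ell<256d$, take all subsets of $d$ points, with independent fair labels. Then $L^*=0$ and the expected regret is at least $d/4$. This suffices, as $\lambda(\ell)$ is bounded.

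Otherwise let $J=\lfloor\log_2\log_{16}(\ell/d)\rfloor\ge1$ and $Q=16$. Define
$$q_j=Q^{2^{j-1}},\qquad N_j=q_1\cdots q_j=Q^{2^j-1},\qquad\text{so that}\qquad N_j/q_j^2=1/Q.\tag{5}$$
Consider the rooted tree of depth $J$ in which each node at level $j-1$ has $q_j$ children. Its non-root nodes are the points, and there are at most $Q^{2^J}\le\ell/d$ of them. Its root-to-leaf paths are the functions.

Two incomparable nodes lie on no common path, and a path through a node contains all its ancestors. So no two points are shattered. Take $d$ disjoint trees, and let a function choose one path in each. This class has VC dimension at most $d$. It uses at most $\ell$ points, so $L^*\le\ell$ always.

Label the nodes independently, giving a node at level $j$ the label $1$ with probability $\eta_j=2/q_j$. A leave-one-out forecast is independent of its label. By (5), the expected loss of any rule on one tree is at least
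$$\sum_jN_j\eta_j(1-\eta_j)=\sum_jN_j\eta_j-\frac J4.$$

Now build a path greedily, moving to a child with label $1$ whenever there is one. Such a child exists with probability at least $1-e^{-2}$ at each level. The expected loss of this path is therefore at most
$$\sum_jN_j\eta_j-J(1-2e^{-2}).$$
Summing over the trees, the expected regret is at least $(3/4-2e^{-2})\,dJ\ge0.47\,dJ$. Finally, $J\ge c\lambda(\ell)$. ∎

Table 1 compares the bounds. The first four rows were proved for the zero-one loss, and they apply here because the squared loss is at most the absolute loss. Theorem 4 is at least as good as every earlier row, up to a constant factor. When $L^*$ is proportional to $n$, it replaces the best previous factor $\log(n/d)$ by $\log\log(n/d)$.

**Table 1: Leave-one-out regret for classes of VC dimension $d$.**

| Source | Regret |
|---|---|
| Haussler, Littlestone and Warmuth [12] | $d$, only when $L^*=0$ |
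| Long [17] | $O(L^*+d)$ |
| Qian and Xu [19] | $O(L^*+d\log n)$ |
| Mathiasen, Qian and Zhivotovskiy [18] | $O(\sqrt{dL^*}+d)$ |
| Exponential weights [6] | $O(d\log(e+n/d))$ |
| Theorems 4 and 7 | $\Theta(d+d\log\log(e+L^*/d))$ |

## 5. Learning from Random Samples

In this section $F$ is a class of binary functions on an instance space, under the usual measurability conventions. For a distribution on labelled examples, let $\mathrm{Risk}(p)=\mathbb E(p(x)-y)^2$ and $R^*=\inf_{f\in F}\mathrm{Risk}(f)$. Theorem 4 has the following consequences.

**Corollary 8.** *Let $F$ have VC dimension at most $d$.*

*(a) There is a learner that, from $n$ i.i.d. examples of any distribution, outputs $\hat p$ with*
$$\mathbb E\,\mathrm{Risk}(\hat p)-R^*\le C\,\frac dn\,\lambda(nR^*).$$

*(b) Suppose that $T$ arbitrary examples arrive in uniformly random order, and that the instances are not known in advance. There is an online learner with expected regret at most $Cd\lambda(L^*)(1+\ln T)$.*

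*(c) Let $y$ be any random label vector on $n$ fixed instances, and let $\rho$ be its expected Hamming distance to $F$. Then*
$$\sum_{i=1}^n\mathbb E\,\mathrm{Var}(y_i\mid y_{-i})\le\rho+Cd\lambda(\rho).$$

**Proof.** (a) Insert the test instance at a uniformly random position among the training instances, and apply Theorem 4 to these $n+1$ points. By exchangeability, the expected test loss is $\mathbb EL(\hat y)/(n+1)$. Now use $\mathbb EL^*\le(n+1)R^*$ and the concavity of $\lambda$.

(b) Use the same learner in every round. Given the set of the first $t$ examples, their order is uniform, and the best loss on them is at most $L^*$. So the expected loss in round $t$ is at most $L^*/T+Cd\lambda(L^*)/t$. Sum over $t$.

(c) The conditional mean minimizes the expected squared loss, so the left side is at most $\mathbb EL(\hat y)$. Apply Theorem 4 and concavity. ∎

Part (c) extends Haussler's conditional variance lemma [11], which is the case $\rho=0$. The distribution in the proof of Theorem 7 shows that its remainder term cannot be replaced by $O(d)$.

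The lower bound does not transfer directly to i.i.d. data. A point deep on the best path may be sampled several times, which would identify it and all its ancestors. We avoid this by spreading the mass of the path over many trees, whose paths are tied together by a Reed–Solomon code.

**Theorem 9.** *For all $n\ge d\ge1$ and $\tau\in[0,1]$ there is a finite class of VC dimension at most $d$ with the following property. For every learner there is a distribution with $R^*\le\tau$ on which*
$$\mathbb E\,\mathrm{Risk}(\hat p)-R^*\ge c\,\frac dn\,\lambda(n\tau)^{d/(d+1)}.$$
*In particular, Corollary 8(a) is optimal up to a constant factor whenever $d\ge\ln\lambda(n\tau)$.*

**Proof.** We may assume that $\hat p$ takes values in $[0,1]$. Let $C_0\ge400$ be a large absolute constant.

Suppose first that $n\tau/d<C_0$. Give mass $1/(2n)$ to each of $d$ shattered points, and the remaining mass to a point on which all functions vanish. Label the points by a uniformly random member of the class. Each shattered point is unseen with probability at least $1/2$. So $R^*=0$ and the expected risk is at least $d/(16n)$, which suffices.

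Now assume that $n\tau/d\ge C_0$, and set
$$J=\lfloor\ln\ln(n\tau/d)\rfloor,\qquad d_0=\min(d,J),\qquad k=(1000J)^3,$$
$$t=\frac{d_0}{100}J^{-1/(d_0+1)},\qquad a=\frac{t}{4nk}.$$
Let $Q$ be a power of two in $[100k^2,200k^2]$. Define $q_j$ and $N_j$ by (5), and put $\eta_j=k/q_j$. Then $\eta_j^2N_j=k^2/Q\le1/100$.

*The class.* A point at level $j\le J$ is a tuple $(x,u_1,\dots,u_j)$, with *position* $x\in[k]$ and $u_l\in\mathbb F_{q_l}$. There are $kN_j$ points at level $j$. Identify $[k]$ with $k$ distinct elements of each field. For polynomials $\pi_l$ over $\mathbb F_{q_l}$ of degree less than $d_0$, define
$$f_\pi(x,u_1,\dots,u_j)=1\quad\Longleftrightarrow\quad u_l=\pi_l(x)\text{ for all }l\le j.$$

Points with a common position form a tree, and $f_\pi$ selects a path in it. So the points of a shattered set have distinct positions. Among $d_0+1$ such points, take one of smallest level $j$. If $f_\pi=1$ on the other $d_0$ points, then $\pi_1,\dots,\pi_j$ are determined, and so is the value on the chosen point. The VC dimension is therefore at most $d_0$.

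Our class is the product of $s=\lfloor d/d_0\rfloor$ copies of this class on disjoint domains. We add one extra point on which all functions vanish. The VC dimension is at most $d$.

*The distribution.* Draw all the polynomials independently and uniformly. Call $z$ *planted* if $f_\pi(z)=1$. For every point $z$ at level $j$, put *background* mass $a$ on $(z,0)$ and $a\eta_j$ on $(z,1)$. For every planted $z$, put an additional *planted* mass $2a$ on $(z,1)$. The mass used so far is at most
$$ska\sum_{j\le J}(2N_j+2)\le\frac dn\,Q^{2^J}\le\tau.$$
The last step holds for large $C_0$, because $2^J\le(\ln(n\tau/d))^{0.7}$ and $\ln Q=O(1+\ln J)$. Give the remaining mass to the extra point, with label $0$. Then $R^*\le\mathrm{Risk}(f_\pi)\le\tau$.

*The excess risk.* Write $p=\hat p(z)$ for a point $z$ at level $j$. If $z$ is not planted, it contributes at least $a(p^2-2\eta_jp)$ to $\mathrm{Risk}(\hat p)-\mathrm{Risk}(f_\pi)$. If it is planted, it contributes at least $a(p^2+1-4p)$. In both cases the contribution is at least
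$$a\bigl(p^2/2-2\eta_j^2\bigr)+a(1-4p)f_\pi(z).\tag{6}$$
The extra point contributes a nonnegative amount.

Fix a copy and a level $j$. Let $z^*$ be the planted point of that level at an independent uniform position. Obtain $z'$ from $z^*$ by replacing its last coordinate with an independent uniform element. The following lemma, proved in Appendix B, says that the learner cannot tell these two points apart.

**Lemma 10.** *The joint laws of $(\text{sample},z^*)$ and $(\text{sample},z')$ are within total variation distance $0.03$.*

Hence $\mathbb E\hat p(z^*)\le\mathbb E\hat p(z')+0.03$. Given $\pi$ and $\hat p$, the point $z'$ is uniform on $kq_j$ points of level $j$. The sum of (6) over this level therefore has expectation at least
$$ak\Bigl(1-0.12-0.02+\mathbb E\Bigl[\frac{q_j}2\hat p(z')^2-4\hat p(z')\Bigr]\Bigr)\ge ak\Bigl(0.86-\frac8{q_j}\Bigr)\ge\frac t{8n}.$$

There are $s$ copies and $J$ levels. We have $sd_0\ge d/2$. We also have $J^{-1/(d_0+1)}\ge\frac12J^{-1/(d+1)}$, since $J^{1/(J+1)}\le2$. The expected excess risk, averaged over $\pi$, is thus at least
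$$\frac{sJt}{8n}\ge\frac{d\,J^{d/(d+1)}}{3200\,n}.$$
Some $\pi$ attains this bound, and $J\ge c\lambda(n\tau)$. The last claim of the theorem holds because $\lambda^{1/(d+1)}\le e$ when $d\ge\ln\lambda$. ∎

## 6. Related Work

Leave-one-out prediction for VC classes goes back to the one-inclusion graph [11, 12]. Long [17] extended it to arbitrary labels, with a constant factor on $L^*$. Asilis et al. [2] and Dughmi, Kalayci and York [7] developed the agnostic transductive model and its relation to PAC learning. Mathiasen, Qian and Zhivotovskiy [18] obtained the optimal first-order bound for the zero-one loss. A term $\sqrt{dL^*}$ is unavoidable for that loss, so our improvement depends on the curvature of the squared loss.

For linear regression, Forster and Warmuth [8] obtained leave-one-out regret $O(d)$ with no logarithm. Theorem 7 shows that their result has no analogue for VC classes. Qian and Xu [19] proved leave-one-out oracle inequalities for general classes, with a leading constant larger than one. See also Gao and Qian [9] for general bounded losses. The reduction in Corollary 8(b) appears in Kotłowski, Koolen and Malek [14].

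For i.i.d. data, excess squared risk of order $(d/n)\log(n/d)$ is attained by aggregation of empirical risk minimizers [20] and by the midpoint method of Bousquet and Zhivotovskiy [4]. See also the star algorithm [3] and its analysis by offset Rademacher complexity [15]. Our inequality (3) is an offset bound of that kind. We use it only to choose the radius $D$, which enters the regret through its logarithm.

Sweep uses one-sided multiplicative updates, as Winnow does [16]. Trading false positives against false negatives through asymmetric weights was studied by Helmbold, Littlestone and Long [13]. Self-directed learning was studied by Goldman and Sloan [10], and prediction with known instances by Cesa-Bianchi and Shamir [5], among others. Lemma 5, and its use for independent empirical risk minimizers, follow Aden-Ali et al. [1]. The ingredients that we believe to be new are the combination of deferral with a bet that pays for the growth of the weights, and the two lower bound constructions.

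## 7. Summary and Conclusions

We determined the min-max leave-one-out regret of VC classes under the squared loss, up to a constant factor, for every sample size, dimension and loss of the best classifier. It is of order $d+d\log\log(e+L^*/d)$. For i.i.d. data the same rule has expected excess risk $O((d/n)\lambda(nR^*))$, which is optimal when $d\ge\ln\lambda(nR^*)$.

For smaller $d$ in the i.i.d. model, our bounds leave the exponent of the double logarithm between $d/(d+1)$ and $1$. Our rule also enumerates the traces of the class. It would be interesting to attain the same regret with an empirical risk minimization oracle, and to obtain a high-probability form of Corollary 8(a).

## Appendix A. Proof of Lemma 5

Put $\rho=d+\ell$ and $W=W(U)$. Let $I$ consist of the $k$ points with the largest probabilities $\Pr(i\in W)$. This set is not random.

Every fixed $T\subseteq I$ satisfies $\mathbb E[(4/3)^{|T|}2^{-|T\cap U|}]=1$. Summing over the traces of $\mathcal W$ on $I$ gives
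$$\mathbb E\bigl[(4/3)^{|W\cap I|}\,2^{-\ell}\bigr]\le e^{b(k)}.$$
We apply Jensen's inequality, and use that $x\ln(1+k/x)$ increases in $x$:
$$\mathbb E|W\cap I|\le\frac{\ell\ln2+b(k)}{\ln(4/3)}\le4\rho\bigl(1+\ln(1+k/\rho)\bigr).$$
The $k$-th largest probability is therefore at most $4(\rho/k)(1+\ln(1+k/\rho))$, which decreases in $k$. Bounding the $\rho$ largest probabilities by $1$, we obtain
$$\sum_i\Pr(i\in W)^2\le\rho+16\rho\int_1^\infty\frac{(1+\ln(1+x))^2}{x^2}\,dx\le C\rho.\qquad∎$$

## Appendix B. Proof of Lemma 10

We first replace the sample by one of Poisson size with mean $2n$. By Chebyshev's inequality it has fewer than $n$ examples with probability at most $2/n$. Otherwise its first $n$ examples have the original law. This replacement costs at most $4/n\le0.01$ for the two joint laws together.

Given $\pi$, the Poisson sample is a union of independent processes: a background process and a planted process for each level of each copy, and a process on the extra point. The background processes do not depend on $\pi$. The other copies and the extra point are independent of the copy under study, so we ignore them. Each planted process has $M$ examples, where $M$ is Poisson with mean $2n\cdot2ak=t$. Their positions are independent and uniform.

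*Removing the deeper levels.* We delete the planted processes at levels $l=J,J-1,\dots,j+1$, in this order. When level $l$ is reached, $\pi_l$ affects nothing except the planted process at that level. Condition on $\pi_1,\dots,\pi_{l-1}$. Let $V$ be the set of the $kq_l$ points $(x,\pi_1(x),\dots,\pi_{l-1}(x),u)$.

If $M\le d_0$ and the positions are distinct, the values of $\pi_l$ at those positions are independent and uniform. So the planted process can be coupled with a uniform Poisson process of ones on $V$, of total intensity $t$. The coupling fails with probability at most
$$\Pr(M>d_0)+\frac{t^2}{2k}\le\Bigl(\frac{et}{d_0+1}\Bigr)^{d_0+1}+\frac{t^2}{2k}\le\frac{2}{1000J}.$$
Here we used $(e/100)^2<1/1000$ and $t\le J$.

The background ones on $V$ form a uniform Poisson process of total intensity $\beta=2n\cdot kq_l\cdot a\eta_l=tk/2$. Adding the coupled process changes only the law of their number. The relative entropy of the Poisson law with mean $\beta+t$ with respect to the one with mean $\beta$ is
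$$(\beta+t)\ln(1+t/\beta)-t\le t^2/\beta.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{t/k}\le1/(1000J)$.

Each deletion thus changes either joint law by at most $3/(1000J)$. All the deletions, for both laws, cost at most $0.006$.

*The level of the test point.* After the deletions, the sample depends on $\pi_j$ only through its values at the $M$ planted positions of level $j$. Let $x$ be the position of $z^*$. Suppose that $M\le d_0-1$ and that $x$ is not one of those positions. Then $\pi_j(x)$ is uniform given the sample, the positions, and $\pi_1,\dots,\pi_{j-1}$. On this event $z^*$ and $z'$ have the same joint law with the sample. The event fails with probability at most $t/d_0+t/k\le0.011$.

The three errors sum to less than $0.03$. ∎
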